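\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\begin{center}
{\Large\textbf{Stability and Chaos of the Schr\"odinger-F\"ollmer\\[2mm] Diffusion under Shared Noise}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multilevel and unbiased estimators built on the Schr\"odinger-F\"ollmer diffusion need discretizations driven by one Brownian motion to end close together. We ask whether they do so for a general target $\pi$ on $\R^d$. We prove that for every target with an exponential moment, with no density, smoothness or convexity, the Euler-Maruyama scheme reaches pathwise accuracy $\epsilon$ in $(dR/\epsilon)^{\mathcal O(\sqrt d)}$ steps, where $R$ is the scale of $\pi$. We then prove that the exponent must grow like a power of the dimension: on some targets, every method needs $\epsilon^{-d^{1/6-o(1)}}$ values of the Brownian motion. The cause is chaos in the exact diffusion. There is a Gaussian mixture that the Euler-Maruyama scheme samples accurately in polynomially many steps, although $\exp(d^{1/6-o(1)})$ values of the driving noise predict the endpoint asymptotically no better than the constant $0$. For this target, the second moment of the usual randomized unbiased estimators, multiplied by their expected cost, is at least $\exp(d^{1/6-o(1)})$. This holds even with the exact drift.
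\end{abstract}

\section{Introduction}

Fix a probability measure $\pi$ on $\R^d$, and suppose that we wish to compute an integral $\pi(\varphi)$. Write $f$ for the density of $\pi$ relative to the standard Gaussian law, when it exists. The Schr\"odinger-F\"ollmer diffusion \cite{follmer} is
\begin{equation}\label{eq:sde}
dX_t=b(X_t,t)\,dt+dW_t,\qquad X_0=0,\qquad b(x,t)=\nabla\log\E[f(x+W_{1-t})].
\end{equation}
It satisfies $X_1\sim\pi$, and its time discretization is the sampler of \cite{huang}. Ruzayqat, Beskos, Crisan, Jasra and Kantas \cite{source} remove the bias of that sampler by randomizing over discretization levels, following \cite{mcl,rhee}. As in multilevel Monte Carlo \cite{giles}, consecutive levels share the Brownian motion $W$. The method therefore needs a discretization to be close to the random variable $X_1$, and not merely to its law. In \cite{source} this is proved for smooth $f$ bounded above and below, and the aim is to treat general targets.

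Convergence in law is by now well understood. Girsanov's theorem gives polynomial bounds with no Lipschitz condition on the drift \cite{benton,kaneko}. Much less is known pathwise. The bounds of \cite{huang,source,wang,lin} assume a regular drift, and without convexity they rest on Gr\"onwall's inequality, whose constant is exponential in the Lipschitz constant. The dependence of $X_1$ on the noise is controlled under log-concavity and related structure in \cite{miku,klartag}. Localization and Gr\"onwall's inequality are used in \cite{stable} to study paths driven by identical noise. For general stochastic differential equations, even smooth bounded coefficients allow arbitrarily slow pathwise convergence \cite{jmy}. The drift in \eqref{eq:sde} is very special, however, and experiments with generative diffusions show striking agreement between different models run from the same noise \cite{kadk}. One might thus hope for polynomial pathwise bounds for all targets.

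Our contributions are the following.
\begin{enumerate}
\item For every target with an exponential moment, the Euler-Maruyama scheme with $N$ steps converges pathwise at rate $N^{-c/\sqrt d}$ (Theorem \ref{thm:upper}).
\item No method has a rate better than $N^{-d^{-1/6+o(1)}}$ for all targets. Moreover, for a target satisfying the assumptions of \cite{source}, no method improves on a constant guess before $N=\exp(d^{1/6-o(1)})$, although polynomially many steps suffice in law (Theorem \ref{thm:lower}).
\item Randomized estimators with shared noise consequently have superpolynomial cost on that target. On a singular target they cannot have both finite variance and finite expected cost (Corollary \ref{cor:unbiased}).
\end{enumerate}
To our knowledge, 1.\ is the first polynomial pathwise rate for this diffusion without regularity of the target, and 2.\ is the first superpolynomial separation between sampling it and tracking it. Together they show that the worst-case number of steps is $\epsilon^{-d^{\Theta(1)}}$. We do not determine the power of $d$, which lies between $1/6$ and $1/2$. In 3., the obstruction is the coupling itself. No improvement in the estimation of the drift can remove it.

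The mechanism behind 2.\ is as follows. The target is a sum of layers, each made of $w$ independent blocks. A layer looks Gaussian before its own time window and is determined after it. In each block, the difference between the posterior probabilities of two nearby paths is nearly a martingale that ends at zero. It therefore reaches $g$ times its initial value with probability about $1/g$, so that one of the $w$ blocks amplifies it by a factor of about $w$. A Hadamard rotation passes the result to the next layer and loses only $\sqrt w$. Layered random codes are due to Cover \cite{cover}, and codes with staggered thresholds give lower bounds on parallel sampling in \cite{agr}. Resampling the noise between observation times is the coupling method of \cite{my}. The amplification argument and its use across layers appear to be new.

Section \ref{sec:algo} describes the scheme and the estimators. Section \ref{sec:theory} states and proves the two theorems. Their technical lemmata are in Appendices \ref{app:upper} and \ref{app:lower}.

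\section{Algorithm}\label{sec:algo}

\subsection{The Diffusion and its Euler-Maruyama Discretization}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $Z$ for an independent standard Gaussian vector. The letters $c,C$ denote positive absolute constants that may change between appearances. Our only standing assumption is the following.
\begin{itemize}
\item[(\textbf{A1})] There is $R\ge1$ such that $\int e^{|x|/R}\pi(dx)\le2$.
\end{itemize}
We call $\pi$ \emph{regular} if it satisfies the stronger assumptions of \cite{source}: $f$ is bounded away from zero, and $f,\nabla f,\nabla^2f$ are bounded and Lipschitz.

To cover singular targets, set
\[
h_s(y)=\int e^{y\cdot x-s|x|^2/2}\pi(dx),\qquad
\pi_{s,y}(dx)=\frac{e^{y\cdot x-s|x|^2/2}}{h_s(y)}\pi(dx).
\]
The posterior $\pi_{s,y}$ has mean $m_s(y)=\nabla\log h_s(y)$ and covariance $A_s(y)=\nabla^2\log h_s(y)$. The drift in \eqref{eq:sde} equals
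\[
b(x,t)=\frac{m_s(x/(1-t))-x}{1-t},\qquad s=\frac t{1-t},
\]
and we take this as its definition. Under (A1) it is smooth for $0<t<1$ and near $(0,0)$. Equation \eqref{eq:sde} then has a unique strong solution on $[0,1)$, with limit $X_1\sim\pi$.

Put $Y_s=X_t/(1-t)$ and $U_s=Y_s/s=X_t/t$. Then
\begin{equation}\label{eq:sl}
dY_s=m_s(Y_s)\,ds+d\beta_s,
\end{equation}
where $\beta_s=\int_0^t(1-t')^{-1}dW_{t'}$ is a Brownian motion. This is stochastic localization \cite{eldan,elalaoui}, and we use its standard properties. The process $Y_s-sX_1$ is a Brownian motion independent of $X_1$, so $U_s-X_1$ is a Brownian motion in the time $1/s$. The law of $X_1$ given the natural filtration $\F_s$ is $\pi_{s,Y_s}$. Finally, $d\,m_s(Y_s)=A_s(Y_s)\,d\beta_s$. Since $\log h_s$ is convex,
\begin{equation}\label{eq:mono}
|Y'_s-Y_s|\text{ is non-decreasing while two solutions $Y,Y'$ share their noise.}
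\end{equation}

With $t_k=k/N$, the Euler-Maruyama scheme is
\begin{equation}\label{eq:euler}
\widetilde X_{t_{k+1}}=\widetilde X_{t_k}+\tfrac1N\,b(\widetilde X_{t_k},t_k)+W_{t_{k+1}}-W_{t_k},\qquad \widetilde X_0=0.
\end{equation}
For comparison we record the known bound on its error in law; see for instance \cite{kaneko}.

\begin{prop}\label{prop:weak}
If $\pi$ is regular, then $\KL(\pi\,|\,\mathrm{Law}(\widetilde X_1))\le \mathcal I(\pi)/(2N)$, where $\mathcal I(\pi)=\int|\nabla\log f|^2d\pi$.
\end{prop}

\begin{proof}
The process $b_t=b(X_t,t)$ is a bounded martingale with limit $\nabla\log f(X_1)$. By Girsanov's theorem, the relative entropy is at most $\frac12\sum_k\int_{t_k}^{t_{k+1}}\E|b_t-b_{t_k}|^2dt$. Orthogonality of the increments gives the claim.
\end{proof}

\subsection{Unbiased Estimation}

An \emph{$N$-point method} is a random vector $\widehat X$ computed from at most $N$ values of $W$ and from auxiliary randomness independent of $W$. The observation times may be chosen adaptively, and the method may depend on $\pi$ in any way. Scheme \eqref{eq:euler} is an example. It remains one if $b$ is replaced by a Monte Carlo estimate, with fresh or fixed Gaussian samples.

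Let $\widehat X^l$, $l\ge0$, be $2^l$-point methods that use the same $W$ and converge to $X_1$ in probability. Take $\varphi(x)=x$, as in the experiments of \cite{source}. The single term estimator draws an independent level $L$ with probabilities $p_l>0$ and returns
\begin{equation}\label{eq:est}
\widehat{\pi(\varphi)}=\frac{\widehat X^L-\widehat X^{L-1}}{p_L},\qquad \widehat X^{-1}=0.
\end{equation}
We charge it $2^L$. The inequalities of Cauchy-Schwarz, Minkowski and Fatou give
\begin{equation}\label{eq:work}
\E\big|\widehat{\pi(\varphi)}\big|^2\;\E[2^L]\ge\Big(\sum_l2^{l/2}\|\widehat X^l-\widehat X^{l-1}\|_{L^2}\Big)^2\ge\sup_l\,2^l\,\E|\widehat X^l-X_1|^2 .
\end{equation}
The doubly randomized estimator of \cite{source} splits each difference further, according to the accuracy of the drift. By Minkowski's inequality it obeys the same lower bound. The quantity to understand is therefore the pathwise error.

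\section{Theoretical Results}\label{sec:theory}

\subsection{A Pathwise Rate for Every Target}

The key estimate, Lemma \ref{lem:growth}, replaces the Lipschitz constant of the drift by $C\sqrt d$ per unit of logarithmic time.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Assume (A1) and let $\epsilon\in(0,1]$. If $N\ge(C_0dR/\epsilon)^{C_0\sqrt d}$, then
\[
\Pb\big(|\widetilde X_1-X_1|>\epsilon\big)\le\epsilon .
\]
\end{theorem}

\begin{proof}
Put $M=N^{1/(C_0\sqrt d)}\ge C_0dR/\epsilon$. We show that $|\widetilde X_1-X_1|\le1/M$ outside an event of probability $CM^{-2}$, with constants $C$ that do not depend on $C_0$. Let $s_k=t_k/(1-t_k)$ and $\Delta_k=s_{k+1}-s_k$. Choose $k_*$ with $S:=s_{k_*}\in[M^{10},2M^{10}]$. Then $\Delta_k\le CM^{20}/N$ for $k<k_*$.

\emph{Up to time $S$.} Let $e_k=\widetilde X_{t_k}/(1-t_k)-Y_{s_k}$. From \eqref{eq:sl} and \eqref{eq:euler},
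\[
e_{k+1}=e_k+\Delta_k\{m_{s_k}(Y_{s_k}+e_k)-m_{s_k}(Y_{s_k})\}+r_k,
\]
where
\[
r_k=\int_{s_k}^{s_{k+1}}\{m_{s_k}(Y_{s_k})-m_s(Y_s)\}\,ds+\int_{t_k}^{t_{k+1}}\Big(\frac1{1-t_{k+1}}-\frac1{1-t}\Big)dW_t .
\]
The martingales $\E[X_1|\F_s]$ and $\E[X_1X_1^\top|\F_s]$ have $L^2$ norms at most $CR$ and $CR^2$. Their increments are orthogonal, and $\sum_{k<k_*}\Delta_k^2\le CM^{30}/N$. Hence Cauchy-Schwarz gives
\[
\E\sum_{k<k_*}\Big(|r_k|+\int_{s_k}^{s_{k+1}}\|A_s(Y_s)-A_{s_k}(Y_{s_k})\|\,ds\Big)\le M^CN^{-1/2}.
\]
By Markov's inequality, outside an event of probability $CM^{-2}$ the conclusions of Lemma \ref{lem:growth} hold, and
\[
\sum_{k<k_*}|r_k|\le M^CN^{-1/2},\qquad\sum_{k<k_*}\Delta_k\|A_{s_k}(Y_{s_k})\|\le C\sqrt d\log M .
\]
Suppose that $k\le k_*$ and that $|e_j|\le M^{-16}$ for all $j<k$. Lemma \ref{lem:growth}(a) gives
\[
|e_k|\le\exp\Big(\sum_{j<k}\Delta_j\big(\|A_{s_j}(Y_{s_j})\|+CM^{-10}\big)\Big)\sum_{j<k}|r_j|\le M^{C\sqrt d}N^{-1/2}.
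\]
For large $C_0$ this is at most $M^{-16}$. By induction, $|e_{k_*}|\le M^{-16}$.

\emph{After time $S$.} We show that neither process moves much. For the exact one, $\E|X_1-U_S|^2=d/S$. For the scheme, let $u_k=\widetilde X_{t_k}/t_k$ and $v_k=m_{s_k}(s_ku_k)-u_k$. Then $u_N=\widetilde X_1$, $|u_{k_*}-U_S|=|e_{k_*}|/S$, and
\[
u_{k+1}=u_k+\gamma_kv_k+\frac{W_{t_{k+1}}-W_{t_k}}{t_{k+1}},\qquad\gamma_k=\frac1{t_{k+1}(N-k)}\in(0,1].
\]
Define $F_s(u)=-\log\int e^{-s|x-u|^2/2}\pi(dx)\ge0$. The Gibbs variational formula reads
\begin{equation}\label{eq:gibbs}
\frac{F_s(u)}s=\min_\nu\Big\{\frac12\int|x-u|^2\nu(dx)+\frac{\KL(\nu\,|\,\pi)}s\Big\},
\end{equation}
with minimizer $\pi_{s,su}$. Put $\Psi_k=F_{s_k}(u_k)/s_k$ for $k<N$, and $\Psi_N=0$. Using the minimizer at step $k$ as a competitor at step $k+1$, we obtain for $k\ge k_*$
\[
\E[\Psi_{k+1}\,|\,\F_{s_k}]\le\Psi_k-\tfrac12\gamma_k|v_k|^2+2d/N .
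\]
By \eqref{eq:gibbs}, the function $(2F_s/s)^{1/2}$ is $1$-Lipschitz. So on the $\F_S$-measurable event where $|e_{k_*}|\le1$ and Lemma \ref{lem:growth}(b) holds, we have $\Psi_{k_*}\le Cd\log M/S$. Also $\sum_{k\ge k_*}\gamma_k\le2(1+\log N)\le CM^2$. On that event, summation and Cauchy-Schwarz yield
\[
\E\big[|u_N-u_{k_*}|^2\,\big|\,\F_S\big]\le CM^2\,\frac{d\log M}S\le CM^{-6}.
\]
Markov's inequality and the triangle inequality finish the proof.
\end{proof}

\begin{rem}
For $\pi$ supported in a ball of radius $R$, the bound $\|A_s\|\le R^2$ and Gr\"onwall's inequality require a number of steps exponential in $dR^2/\epsilon^2$. For such targets Theorem \ref{thm:upper} also gives the rate $N^{-c/\sqrt d}$ in mean square, because $\widetilde X_1$ is a posterior mean plus one Brownian increment.
\end{rem}

\subsection{Chaos under Shared Noise}\label{sec:chaos}

From now on $d$ is a sufficiently large power of two. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in all other parameters.

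\begin{theorem}\label{thm:lower}
Let $\kappa=d^{1/6}/(\log d)^5$. There are regular finite Gaussian mixtures $\pi_1,\pi_2,\dots$ and a compactly supported measure $\pi_\infty$ with the following properties. All of them satisfy (A1) with $R\le C\sqrt d$ and have second moment $(4+o(1))d$.
\begin{enumerate}
\item[(i)] We have $\mathcal I(\pi_1)\le d^C$. Nevertheless, for the target $\pi_1$, every $N$-point method with $N\le e^\kappa$ satisfies
\[
\E|\widehat X-X_1|^2\ge(1-o(1))\,\E|X_1|^2 .
\]
\item[(ii)] For every $\epsilon\in(0,1]$ there is $K<\infty$ such that, for both $\pi_K$ and $\pi_\infty$, every $N$-point method with $N\le\epsilon^{-\kappa}$ satisfies
\[
\Pb\big(|\widehat X-X_1|\le\epsilon\big)=o(1).
\]
\end{enumerate}
\end{theorem}

We first describe the targets. Put
\[
\ell=\log d,\qquad\tau=\ell^2d^{-1/6},\qquad n=2\lfloor d^{1/6}/(2\ell^3)\rfloor,\qquad\theta=d^{-500},
\]
and, for $0\le j\le n$,
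\[
a_j=(n+j)\tau\in[1/(2\ell),2/\ell],\qquad\sigma_j^2=1-j\tau .
\]
Let $D$ be the power of two in $[\ell^2\tau^{-3},2\ell^2\tau^{-3})$, and let $w=d/D$. Then $w/D\ge\ell^8/4$. We view $\R^d$ as $w$ blocks of dimension $D$. Let $H=H_w\otimes I_D$, where $H_w$ is the symmetric orthogonal Walsh-Hadamard matrix, with entries $\pm w^{-1/2}$. Then $H^2=I$, and the blocks of any $v\in\R^d$ satisfy
\begin{equation}\label{eq:had}
\sum_{k=1}^w|(Hv)_k|\ge\sqrt w\,\max_k|v_k| .
\end{equation}

For each layer $1\le j\le n$ and block $1\le k\le w$, draw an independent codebook $\mathcal C_{j,k}$. It consists of $\lceil\exp I_j(a_j-\tau/2)\rceil$ independent $\mathcal N_D(0,\tau I)$ vectors, where
\[
I_j(s)=\frac D2\log\Big(1+\frac{\tau}{\sigma_j^2+1/s}\Big).
\]
A \emph{message} is a tuple $\omega=(\mathsf c^1,\dots,\mathsf c^n,\iota)$ with $\mathsf c^j\in\prod_k\mathcal C_{j,k}\subset\R^d$ and $1\le\iota\le\lceil e^{2d/\ell}\rceil$. Give each message an independent vector $\zeta(\omega)\sim\mathcal N_d(0,\sigma_n^2I)$, and set
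\[
\chi_j=\sum_{i=1}^jH^i\mathsf c^i,\qquad\chi(\omega)=\chi_n+\zeta(\omega).
\]
Fix a realization of these vectors as in Lemma \ref{lem:code}. With independent uniform messages $\omega^1,\omega^2,\dots$, define
\begin{align*}
\pi_K&=(1-\theta)\,\mathrm{Law}\Big(2\sum_{i=1}^K\theta^{i-1}\chi(\omega^i)+\theta^KZ\Big)+\theta\,\mathcal N_d(0,I),\\
\pi_\infty&=\mathrm{Law}\Big(2\sum_{i\ge1}\theta^{i-1}\chi(\omega^i)\Big).
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The moment claims follow from Lemma \ref{lem:code}(c), which also gives $\tr\mathrm{Cov}(\pi)\ge3d$ for all these targets. For $\pi_K$, the function $f$ is $\theta$ plus a finite sum of Gaussian functions, so $\pi_K$ is regular. Convexity of $\mathcal I$ gives $\mathcal I(\pi_1)\le Cd\theta^{-2}$.

Fix $K<\infty$ and let $\pi$ be $\pi_K$ or $\pi_\infty$. Divide $[0,d^{-10}]$ into $Q=\lceil e^{nK/15}\rceil$ intervals of equal length $\Delta$. Choose one of them, $J=[t',t'']$, uniformly and independently of everything else. Obtain $W'$ from $W$ by resampling the Brownian bridge inside $J$. Let $X'$ and $Y'$ be the solutions driven by $W'$, and put $\delta=Y'-Y$. Attach messages to $X_1$ by sampling from their conditional law given $X_1$, and do the same for $X'_1$. (On the standard Gaussian component of $\pi_K$, the messages are independent of the point.) Let $\mathcal S$ be the event that the first $K$ messages agree. We shall prove that $\Pb(\mathcal S)=o(1)$.

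\emph{Step 1: a small discrepancy is created.} For $t\le d^{-10}$ and $|x|\le d^{-4}$, the posterior moments of order $p\le4$ are at most $Cd^{p/2}$. Thus $b$, $\nabla b$, $\nabla^2b$ and $\partial_t\nabla b$ are bounded by $Cd^2$ on this region. The matrix $\nabla b(0,0)=\mathrm{Cov}(\pi)-I$ has norm at least $2$, so $\|\nabla b\|\ge1$ throughout the region. With probability $1-o(1)$, both paths stay in the region up to time $d^{-10}$, and $W,W'$ oscillate by at most $d\sqrt\Delta$ on $J$. Taylor expansion then gives
\[
X'_{t''}-X_{t''}=\nabla b(X_{t'},t')\int_J(W'_t-W_t)\,dt+\mathcal O(d^C\Delta^2).
\]
The integral is $\mathcal N_d(0,\Delta^3I/6)$ and independent of $X_{t'}$. So the first term has norm at least $\Delta^{7/4}$ with probability $1-o(1)$. Since $\Delta\le e^{-n/15}$, we conclude that, with probability $1-o(1)$,
\begin{equation}\label{eq:seed}
|\delta|\ge\Delta^2\ge e^{-nK/7}\quad\text{at the end of }J.
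\end{equation}
From then on the paths share their noise, and \eqref{eq:mono} applies.

\emph{Step 2: it is amplified at each scale.} Fix $i\le K$ and put $\rho_i=2\theta^{i-1}$. The process $\rho_iY_{s/\rho_i^2}$ solves \eqref{eq:sl} for the law of $X_1/\rho_i$. Outside an event of probability $\theta$,
\[
X_1/\rho_i=z(\omega^1,\dots,\omega^{i-1})+\chi(\omega^i)+\text{a remainder of mean norm at most }C\theta\sqrt d .
\]
By Lemma \ref{lem:code}(c), the points $z$ for distinct earlier messages are at least $\sqrt d/\theta$ apart. Nearest-point decoding therefore recovers those messages from $X_1/\rho_i+Z/\sqrt{a_0}$ with error probability at most $2\theta$. Shifting a Gaussian of variance at least one by $v$ changes its law by at most $|v|$ in total variation. Hence Lemma \ref{lem:code}(a),(b) show that $X_1/\rho_i$ \emph{carries the code}, in the sense of Appendix \ref{app:lower}.

Let $x_i=\rho_i|\delta_{a_0/\rho_i^2}|$. Call scale $i$ \emph{typical} if
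\[
d^{-1}e^{n/2}x_i\le\rho_i|\delta_{a_{n/2}/\rho_i^2}|<1 .
\]
By Lemma \ref{lem:pass}, the probability that $\mathcal S$ occurs and scale $i$ is not typical is $o(1)$, uniformly in $i$. By Markov's inequality, on $\mathcal S$ and outside an event of probability $o(1)$, at least half of the $K$ scales are typical, including the last. We always have $x_{i+1}\ge\theta x_i$, and a typical scale gives $x_{i+1}\ge\theta d^{-1}e^{n/2}x_i$. It follows that
\[
1>x_1\,\theta^K(d^{-1}e^{n/2})^{K/2}\ge x_1e^{nK/5},
\]
which contradicts \eqref{eq:seed}. Thus $\Pb(\mathcal S)=o(1)$. Applying Lemma \ref{lem:code}(c) to the first pair of messages that differ, we obtain
\begin{equation}\label{eq:far}
|X'_1-X_1|^2\ge(8-o(1))\,d\,\theta^{2K-2}\quad\text{with probability }1-o(1).
\end{equation}

\emph{Step 3: no method sees it.} Let $\widehat X$ be an $N$-point method with $N\le e^{nK/20}$. Let $\mathcal H$ be generated by $J$, the auxiliary randomness, and $W$ outside the interior of $J$. Let $E$ be the event that the method makes no observation in that interior. Then $\Pb(E)\ge1-N/Q=1-o(1)$. Both $E$ and $\widehat X\mathbf 1_E$ are $\mathcal H$-measurable, and $X_1,X'_1$ are i.i.d.\ given $\mathcal H$. Therefore
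\begin{gather*}
\E|\widehat X-X_1|^2\ge\tfrac12\,\E\big[|X'_1-X_1|^2\mathbf 1_E\big],\\
\Pb\big(E,\ |\widehat X-X_1|\le\epsilon\big)^2\le\Pb\big(|X'_1-X_1|\le2\epsilon\big).
\end{gather*}
For (i), take $K=1$ and use \eqref{eq:far} in the first inequality. For (ii), choose $K$ with $\theta^K<\epsilon\le\theta^{K-1}$. Then $\epsilon^{-\kappa}\le e^{500\ell\kappa K}\le e^{nK/20}$, and \eqref{eq:far} applies in the second inequality.
\end{proof}

\begin{cor}\label{cor:unbiased}
Consider any estimator \eqref{eq:est}, or its doubly randomized version, with any level probabilities. The product $\E|\widehat{\pi(\varphi)}|^2\,\E[2^L]$ is at least $d\,e^\kappa$ for $\pi_1$, and it is infinite for $\pi_\infty$.
\end{cor}

\begin{proof}
Use \eqref{eq:work}. For $\pi_1$, take $2^l\in(e^\kappa/2,e^\kappa]$ and apply Theorem \ref{thm:lower}(i). For $\pi_\infty$, part (ii) gives $2^l\,\E|\widehat X^l-X_1|^2\ge\frac12\,2^{l(1-2/\kappa)}$, which is unbounded.
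\end{proof}

\begin{rem}
Adding independent standard Gaussian coordinates extends Theorem \ref{thm:lower}(ii) to all large dimensions, with $\kappa$ changed by a constant factor. The examples are designed to be hard and need very large $d$, so we make no claim about typical applications. The lower bound concerns methods that read values of $W$ and converge to the solution that it drives. It does not exclude efficient unbiased estimators based on other couplings or on importance weights.
\end{rem}

\appendix

\section{Technical Results for Theorem \ref{thm:upper}}\label{app:upper}

\begin{lem}\label{lem:growth}
Assume (A1). Let $M\ge3dR$ and $1\le S\le2M^{10}$. Outside an event of probability $CM^{-2}$, the following hold.
\begin{enumerate}
\item[(a)] For all $s\ge0$ and $|v|\le M^{-2}/2$,
\[
|m_s(Y_s+v)-m_s(Y_s)|\le\big(\|A_s(Y_s)\|+CM^6|v|\big)|v| .
\]
\item[(b)] $F_S(U_S)\le Cd\log M$.
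\item[(c)] $\int_0^S\|A_s(Y_s)\|\,ds\le C\sqrt d\log M$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By Doob's inequality, $\sup_s\E[e^{|X_1|/R}|\F_s]\le2M^2$ with probability at least $1-M^{-2}$. On this event, Jensen's inequality gives $\int e^{|x|/M^2}d\pi_{s,Y_s}\le e$. Hence $\|A_s(Y_s)\|\le CM^4$. For $|v|\le M^{-2}/2$, the third absolute moment of $\pi_{s,Y_s+v}$ is at most $CM^6$. This bounds $\nabla^2m_s$, and (a) follows.

(b) The density of $U_s$ is at most $s^{d/2}e^{-F_s}$. For $1\le s\le8M^{10}$ we therefore have
\[
\Pb(F_s(U_s)>x)\le\Pb(|U_s|>M^2)+s^{d/2}(2M^2)^de^{-x}.
\]
This is at most $CM^{-2}$ when $x=Cd\log M$.

(c) Put $q_i=4^iM^{-4}$, and let $i_*\le C\log M$ be the first index with $q_{i_*}\ge2M^{10}$. On the event in (a), the integral over $[0,q_0]$ is at most $C$. Define
\[
\Gamma_i=\log\E\big[e^{q_i|X_1-U_{q_i}|^2/4}\,\big|\,\F_{q_i}\big]=F_{q_i}(U_{q_i})-F_{q_i/2}(U_{q_i})\ge0 .
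\]
The inequality $|x-u'|^2\le2|x-u|^2+2|u-u'|^2$ gives
\[
F_{q_{i-1}}(U_{q_{i-1}})\le F_{q_i/2}(U_{q_i})+\tfrac14q_i|U_{q_i}-U_{q_{i-1}}|^2 .
\]
The sum of the $\Gamma_i$ thus telescopes:
\[
\sum_{i=0}^{i_*}\Gamma_i\le F_{q_{i_*}}(U_{q_{i_*}})+\frac14\sum_{i=0}^{i_*}q_i|U_{q_i}-U_{q_{i-1}}|^2 .
\]
The last sum is three times a chi-squared variable with $d(i_*+1)$ degrees of freedom. Together with the proof of (b), this gives $\sum_i\Gamma_i\le Cd\log M$ outside an event of probability $CM^{-2}$.

On $[q_i,q_{i+1}]$, consider the martingale $\xi_s=\sqrt{q_i}\,(m_s(Y_s)-U_{q_i})$. Its total quadratic variation is $\langle\xi\rangle=q_i\int\tr (A_s(Y_s)^2)\,ds$. Hence $T_i:=\int_{q_i}^{q_{i+1}}\|A_s(Y_s)\|ds$ satisfies $T_i^2\le3\langle\xi\rangle$.

Condition on $\F_{q_i}$, fix $x\ge1$ and put $B=4(\Gamma_i+x)$. By the inequalities of Jensen and Doob, $\sup|\xi|^2\le B$ except with probability $e^{-x}$. It\^o's formula gives $\langle\xi\rangle\le|\xi_{q_{i+1}}|^2+\mathcal M$, where $\mathcal M=-2\int\xi\cdot d\xi$. By the exponential martingale inequality, $\mathcal M\le\langle\mathcal M\rangle/(8B)+4Bx$ except with probability $e^{-x}$. When both bounds hold, $\langle\mathcal M\rangle\le4B\langle\xi\rangle$, so $\langle\xi\rangle\le10Bx$. Thus, with conditional probability at least $1-2e^{-x}$,
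\[
T_i\le C\sqrt{(\Gamma_i+x)x}\le C_1\big(\Gamma_i/\sqrt d+\sqrt d\,x\big).
\]
The variable $\varsigma_i=(T_i-C_1\Gamma_i/\sqrt d)_+/(C_1\sqrt d)$ is $\F_{q_{i+1}}$-measurable and satisfies $\E[e^{\varsigma_i/2}|\F_{q_i}]\le C$. It follows that $\sum_{i\le i_*}\varsigma_i\le C\log M$ except with probability $M^{-2}$. Combining this with the bound on $\sum_i\Gamma_i$ proves (c).
\end{proof}

\section{Technical Results for Theorem \ref{thm:lower}}\label{app:lower}

We keep the notation of Section \ref{sec:chaos} and put $\eta=d^{-100}$.

\begin{lem}\label{lem:code}
The codebooks and the vectors $\zeta(\omega)$ can be fixed so that the following hold, for a uniform message.
\begin{enumerate}
\item[(a)] For $0\le j\le n$ and $s=a_j+\tau/4$, the laws of
\[
(\mathsf c^1,\dots,\mathsf c^j,\ \chi+Z/\sqrt s)\quad\text{and}\quad(\mathsf c^1,\dots,\mathsf c^j,\ \chi_j+(\sigma_j^2+1/s)^{1/2}Z)
\]
are within $\theta$ in total variation.
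\item[(b)] For $1\le j\le n$, the tuple $(\mathsf c^1,\dots,\mathsf c^j)$ can be decoded from $\chi+Z/\sqrt{a_j}$ with error probability at most $\theta$.
\item[(c)] Every element of every $\mathcal C_{j,k}$ has norm at most $2\sqrt{\tau D}$. For all messages $\omega\ne\omega'$,
\[
|\chi(\omega)|^2=(1+o(1))d,\qquad|\chi(\omega)-\chi(\omega')|^2\ge(2-o(1))d .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We use two classical bounds. Consider a channel with an input law and information density $\imath$, a codebook of $\mathsf J$ independent inputs, and $x>0$. The expected error of optimal decoding is at most $\Pb(\imath\le\log\mathsf J+x)+e^{-x}$ \cite{shannon}. The expected total variation distance between the output of a uniform codeword and the output of the input law is at most $\Pb(\imath>\log\mathsf J-x)+e^{-x/2}$ \cite[Section VII]{cuff}.

Take a Gaussian input and Gaussian noise in dimension $p$, with variance ratio $\gamma\le1$. Then $\imath$ has the law of
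\[
\frac p2\log(1+\gamma)+\sqrt{\frac\gamma{1+\gamma}}\sum_{i=1}^pG_iG'_i,
\]
with independent standard normal $G_i,G'_i$. Suppose that $|\log\mathsf J-\frac p2\log(1+\gamma)|\ge2x$. By Bernstein's inequality, the relevant bound is at most $3\exp(-c\min\{x^2/(p\gamma),x\})$. This is the decoding bound for a small codebook and the total variation bound for a large one.

For a block of layer $j$ with noise variance $\sigma_j^2+1/s$ and $s\le1$, we have $p=D$, $\gamma\le\tau$ and $I_j'(s)\ge D\tau/16$. If $s\le a_j-3\tau/4$ or $s=a_j$, we may take $x=cD\tau^2$. Since $D\tau^3\ge\ell^2$, the expected error is at most $Ce^{-c\ell^2}$. So in the first case the noisy block is nearly Gaussian, and in the second it is decodable.

Now condition on $\mathsf c^1,\dots,\mathsf c^n$ and consider $\zeta(\omega)$ with noise variance $1/s$, where $s\le3/\ell$. Here $p=d$ and we may take $x=d/(4\ell)$. This noisy vector is also nearly Gaussian, with expected error at most $Ce^{-c\ell^2}$.

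For (a), replace first $\zeta$, and then the layers $n,n-1,\dots,j+1$, by independent Gaussians. When layer $i$ is replaced, it is accompanied by isotropic Gaussian noise of variance $\sigma_i^2+1/s$, and $s\le a_i-3\tau/4$. For (b), use induction on $j$. The earlier layers are decodable with more noise, hence also at time $a_j$. Subtract them, use (a), and decode layer $j$ block by block. The sum of all the expected errors is at most $d^Ce^{-c\ell^2}$. So (a) and (b) hold with probability $1-o(1)$.

For (c), each codebook has at most $2e^{\tau D}$ elements, and there are $e^{\mathcal O(d/\ell)}$ messages. For fixed codeword indices, $\chi(\omega)$ is standard Gaussian, and $\chi(\omega)-\chi(\omega')$ is centered Gaussian with covariance at least $2\sigma_n^2I$. Chi-squared tail bounds and a union bound give (c) with probability $1-o(1)$.
\end{proof}

The next lemma turns closeness in total variation into closeness of derivatives along the path. This lets us treat discrepancies that are much smaller than the errors in Lemma \ref{lem:code}.

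\begin{lem}\label{lem:analytic}
Let $(\lambda,X)$ and $(\lambda,X^\circ)$ be random pairs, with $\lambda$ finite-valued. Let $Y$ and $h$ correspond to the law of $X$, and let $h^\circ_{l}$ correspond to the law of $X^\circ$ given $\lambda=l$. Suppose that $1/d\le a\le a'\le s_+-1/d$ and $s_+\le1$. Assume that
\begin{itemize}
\item the laws of $(\lambda,X+Z/\sqrt{s_+})$ and $(\lambda,X^\circ+Z/\sqrt{s_+})$ are within $\eta^4$ in total variation;
\item some function $\hat\lambda$ of $Y_a$ satisfies $\Pb(\hat\lambda\ne\lambda)\le\eta^4$.
\end{itemize}
Then, with probability at least $1-C\eta$,
\[
\big\|\nabla^i\log(h_s/h^\circ_{\hat\lambda,s})(y)\big\|\le d^{-80}\quad\text{for }1\le i\le4,\ s\in[a,a'],\ |y-Y_s|\le d^{-4}.
\]
\end{lem}

\begin{proof}
Let $p_s$ be the density of $U_s$. Let $p_s(l,\cdot)$ and $p^\circ_s(l,\cdot)$ be the joint densities of the label and $U_s$ in the two models. These densities extend to entire functions of $u$. Moreover, $p^\circ_s(l,u)/p_s(u)=\Pb(\lambda=l)\,h^\circ_{l,s}(su)/h_s(su)$.

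Put $\vartheta=1/s-1/s_+\in[1/d,d]$. For $v\in\mathbb C^d$ with $|v|\le2d^{-3}$, set
\[
\mathsf K_s(v)=\exp\Big(-\frac{v\cdot(U_s-U_{s_+})}\vartheta-\frac{v\cdot v}{2\vartheta}\Big),\qquad
\mathsf L=\frac{p^\circ_{s_+}(\lambda,U_{s_+})}{p_{s_+}(\lambda,U_{s_+})}.
\]
The process $U_s-U_{s_+}$ is a Brownian motion in the time $\vartheta$, independent of $(\lambda,U_{s_+})$. Bayes' formula therefore gives, for $s\in[a,a']$,
\begin{equation}\label{eq:bayes}
\frac{p_s(U_s+v)}{p_s(U_s)}=\E[\mathsf K_s(v)\,|\,\F_s],\qquad
\frac{p^\circ_s(\hat\lambda,U_s+v)}{p_s(U_s)}=\E[\mathbf 1_{\lambda=\hat\lambda}\,\mathsf L\,\mathsf K_s(v)\,|\,\F_s].
\end{equation}
We have $|\mathsf K_s(v)-1|\le\Xi$, where
\[
\Xi=\exp\Big(2d^{-2}\big(1+\sup_{a\le s\le a'}|U_s-U_{s_+}|\big)\Big)-1 .
\]
Gaussian tails give $\E\,\Xi^2\le C$ and $\E(\Xi-\frac14)_+\le\eta$. The variable $\mathsf V=|1-\mathbf 1_{\lambda=\hat\lambda}\mathsf L|$ satisfies $\E\mathsf V\le3\eta^4$ and $\mathsf V\le1+\mathsf L$. As $\Xi$ is independent of $\mathsf L$, Cauchy-Schwarz yields $\E[\mathsf V(1+\Xi)]\le C\eta^2$.

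By Doob's inequality, with probability at least $1-C\eta$ we have, for all $s$,
\[
\E[\mathsf V(1+\Xi)\,|\,\F_s]\le\eta,\qquad\E[(\Xi-\tfrac14)_+\,|\,\F_s]\le\tfrac14 .
\]
Then the first ratio in \eqref{eq:bayes} has modulus at least $1/2$, and the two ratios differ by at most $\eta$. By continuity this holds for all $s$ and $v$ at once. So the logarithm of their quotient is holomorphic and bounded by $4\eta$. In the variable $y=su$, this holds on the complex ball of radius $2d^{-4}$ about $Y_s$. Cauchy's estimates bound the first four derivatives on the ball of half that radius by $C\eta d^{16}\le d^{-80}$.
\end{proof}

Let $X$ be a random vector, given together with a finite-valued label $\lambda_0$, a point $z(\lambda_0)$, and a uniform message $\omega$ independent of $\lambda_0$. Write $\lambda_j=(\lambda_0,\mathsf c^1,\dots,\mathsf c^j)$ and $z_j=z(\lambda_0)+\chi_j$. We say that $X$ \emph{carries the code} if, for $0\le j\le n$:
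\begin{itemize}
\item[(C1)] at $s=a_j+\tau/4$, the laws of $(\lambda_j,X+Z/\sqrt s)$ and $(\lambda_j,z_j+(\sigma_j^2+1/s)^{1/2}Z)$ are within $\eta^4$ in total variation;
\item[(C2)] a function $\hat\lambda_j$ of $Y_{a_j}$ equals $\lambda_j$ with probability at least $1-\eta^4$.
\end{itemize}
For the rest of the appendix, $X$ carries the code, and $Y,Y'$ are two copies of \eqref{eq:sl} for its law, each with its own labels. They are adapted to a filtration $\G_s$, and on $[a_0,a_n]$ they are driven by the same $\G_s$-Brownian motion. Let $\delta=Y'-Y$, let $\mathcal S$ be any event on which their labels $\lambda_n$ agree, and put
\[
\Phi_j=\sum_{k=1}^w|(H^j\delta_{a_{j-1}})_k|,\qquad1\le j\le n+1 .
\]

\begin{lem}\label{lem:layer}
For $1\le j\le n$ there are events $\mathcal R_j\in\G_{a_j}$ with $\Pb(\mathcal S\setminus\mathcal R_j)\le C\eta$ such that:
\begin{enumerate}
\item[(a)] on $\{|\delta_{a_{j-1}}|<1\}$, we have $\Pb(\mathcal R_j,\ \Phi_{j+1}<e\Phi_j\,|\,\G_{a_{j-1}})\le4d^{-2}$;
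\item[(b)] on $\{|\delta_{a_{j-1}}|\ge1\}$, we have $\Pb(\mathcal R_j\,|\,\G_{a_{j-1}})\le e^{-c\sqrt\tau}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a product model.} Let $h^\circ$ correspond to the law of $z_{j-1}+H^j\mathsf c^j+\sigma_jZ$, with $z_{j-1}$ fixed at the value given by $\hat\lambda_{j-1}$. Write $y_k$ for the blocks of $H^j(y-sz_{j-1})$ and $\delta^k_s$ for the blocks of $H^j\delta_s$. Put $\alpha_s=1/(1+s\sigma_j^2)$. Up to an affine function of $y$,
\begin{equation}\label{eq:model}
\log h_s^\circ(y)=\sum_{k=1}^w\Big\{\frac{\sigma_j^2\alpha_s}2|y_k|^2+\log\sum_{\mathsf c\in\mathcal C_{j,k}}e^{\alpha_s(y_k\cdot\mathsf c-s|\mathsf c|^2/2)}\Big\}.
\end{equation}
The terms of the inner sum are the weights of the model posterior of block $k$. Let $\mathsf r_s=\log(h_s/h_s^\circ)$. Call a path \emph{good} if:
\begin{itemize}
\item[(G1)] for all $s\in[a_{j-1},a_j]$, the first two derivatives of $\mathsf r_s$ have norm at most $d^{-80}$ within distance $d^{-4}$ of $Y_s$;
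\item[(G2)] at $s=a_{j-1}$ and $y=Y_s$, the second and fourth derivatives of $\log h_s^\circ$ are within $2d^{-80}$ of $\sigma_{j-1}^2(1+s\sigma_{j-1}^2)^{-1}I$ and $0$, respectively;
\item[(G3)] at $s=a_j$ and $y=Y_s$, the model posterior of $\mathsf c^j$ gives mass at least $1-\eta$ to the last entry of $\hat\lambda_j$.
\end{itemize}
Each condition fails with probability at most $C\eta$. For (G1), apply Lemma \ref{lem:analytic} with the label $\lambda_{j-1}$ and with (C1) at $j$. For (G2), apply it also with $a=a'=a_{j-1}$ and with (C1) at $j-1$, whose model is Gaussian, and subtract the two estimates. For (G3), conditions (C1) and (C2) bound the expected missing mass by $C\eta^4$, and Markov's inequality applies.

Let $\mathcal R_j$ be the event that both paths are good and have the same $\hat\lambda_{j-1}$ and the same $\hat\lambda_j$. By (C2), $\Pb(\mathcal S\setminus\mathcal R_j)\le C\eta$. We now condition on $\G_{a_{j-1}}$. We may assume that the requirements of $\mathcal R_j$ at time $a_{j-1}$ hold, so both paths have the same model.

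While (G1) holds for both paths,
\[
|\nabla\mathsf r_s(Y'_s)-\nabla\mathsf r_s(Y_s)|\le2d^{-76}\min\{|\delta_s|,1\}.
\]
Indeed, use the Hessian bound if $|\delta_s|\le d^{-4}$, and the gradient bound otherwise. Since \eqref{eq:model} is a sum of convex functions of the blocks, it follows that
\begin{equation}\label{eq:blockmono}
\frac d{ds}|\delta_s^k|\ge-d^{-70}|\delta_s| .
\end{equation}

\emph{Step 2: one approximate martingale per block.} At time $a_{j-1}$, the posterior of block $k$ at $Y'$ is the posterior at $Y$ tilted by $e^\xi$. Here $\xi=\alpha_s\delta_s^k\cdot(\mathsf c-\bar{\mathsf c})$, and $\bar{\mathsf c}$ is the mean at $Y$. Write $\mathsf E,\mathsf P$ for expectation and probability under the posterior at $Y$. By (G2) and \eqref{eq:model},
\[
\mathsf E\xi^2\ge\tfrac15\tau|\delta^k_s|^2,\qquad\mathsf E\xi^4\le4(\mathsf E\xi^2)^2 .
\]
H\"older's inequality gives $\mathsf E\xi_+=\mathsf E\xi_-\ge\frac14(\mathsf E\xi^2)^{1/2}$. Cauchy-Schwarz then gives $\mathsf P(\xi\le0)\ge1/16$. Let $\mathcal A_k=\{\xi>0\}\subset\mathcal C_{j,k}$. Its probability after tilting is at least $(\mathsf P(\mathcal A_k)+\mathsf E\xi_+)/(1+\mathsf E\xi_+)$.

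Keep the set $\mathcal A_k$ fixed. Let $\psi_k(y,s)$ be its model posterior probability, and put
\[
V_k(s)=\psi_k(Y'_s,s)-\psi_k(Y_s,s)\in[-1,1].
\]
We have just shown that, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:start}
V_k(a_{j-1})\ge c_0\sqrt\tau\,\min\{|\delta^k_{a_{j-1}}|,1\}.
\end{equation}
By Lemma \ref{lem:code}(c), $|\nabla\psi_k|\le\sqrt{\tau D}$ and $\|\nabla^2\psi_k\|\le C\tau D$. In particular,
\begin{equation}\label{eq:lip}
|V_k(s)|\le\sqrt{\tau D}\,|\delta_s^k| .
\end{equation}
On $\mathcal R_j$ we also have
\begin{equation}\label{eq:end}
|V_k(a_j)|\le d^{-70}\min\{|\delta_{a_j}|,1\}.
\end{equation}
To see this, note that (G3) gives $|V_k(a_j)|\le2\eta$, which suffices if $|\delta_{a_j}|>d^{-4}$. Otherwise the block posterior changes by a factor of at most $2$ along the segment from $Y$ to $Y'$, so that $|\nabla\psi_k|\le C\eta\sqrt{\tau D}$ there.

The function $\psi_k$ is a ratio of two solutions of the backward heat equation, with denominator $h^\circ$. Hence $\partial_s\psi_k+\frac12\tr\nabla^2\psi_k+\nabla\log h^\circ\cdot\nabla\psi_k=0$. By It\^o's formula, the drift of $V_k$ is
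\[
(\nabla\psi_k\cdot\nabla\mathsf r_s)(Y'_s)-(\nabla\psi_k\cdot\nabla\mathsf r_s)(Y_s).
\]
While (G1) holds, its absolute value is at most $d^{-70}\min\{|\delta_s|,1\}$. The martingale part of $V_k$ is driven only by block $k$ of $H^j\beta$. So the martingale parts for different $k$ are orthogonal.

\emph{Step 3: proof of (a).} We may assume that $\Phi_j>0$. Set
\[
g=\frac{c_0\sqrt\tau\,\Phi_j}{4\ell}\ge\frac{\Phi_j}d,\qquad\Pi_s=\prod_{k=1}^w\Big(1-\frac{V_k(s)}{2g}\Big).
\]
Suppose that $\mathcal R_j$ occurs and $\Phi_{j+1}<e\Phi_j$. By \eqref{eq:mono}, $|\delta_s|\le\Phi_{j+1}<e\Phi_j$ throughout the window. If some $|V_k|$ reached $g$, then \eqref{eq:lip}, \eqref{eq:blockmono} and \eqref{eq:had} would give
\[
\Phi_{j+1}\ge\sqrt w\,\Big(\frac g{\sqrt{\tau D}}-e\,d^{-70}\Phi_j\Big)\ge\frac{c_0}{8\ell}\sqrt{\frac wD}\;\Phi_j\ge e\Phi_j .
\]
So on this event $\max_k|V_k|<g$ throughout the window. In particular, we may assume this inequality at time $a_{j-1}$.

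Let $T$ be the first time at which $\max_k|V_k|\ge g$, or $|\delta|\ge e\Phi_j$, or (G1) fails for either path, with $T=a_j$ if there is no such time. Before $T$, the factors of $\Pi$ lie in $[1/2,3/2]$. By orthogonality, the drift of $\Pi$ is at most $(w\,d^{-70}e\Phi_j/g)\,\Pi\le d^{-60}\Pi$. Using \eqref{eq:start}, we obtain
\[
\E[\Pi_T\,|\,\G_{a_{j-1}}]\le2\exp\Big(-\frac{c_0\sqrt\tau\,\Phi_j}{2g}\Big)=2d^{-2}.
\]
On the event under consideration, $T=a_j$, and \eqref{eq:end} gives $\Pi_T\ge1/2$. Markov's inequality proves (a).

\emph{Step 4: proof of (b).} Now $\sum_k\min\{|\delta^k_{a_{j-1}}|,1\}\ge1$. Use the same product with $g=1$, and stop only when (G1) fails. It starts at no more than $e^{-c_0\sqrt\tau/2}$, and its drift is at most $d^{-60}\Pi$. On $\mathcal R_j$ it ends at no less than $1-d^{-60}$, by \eqref{eq:end}. Markov's inequality gives (b) with $c=c_0/4$.
\end{proof}

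\begin{lem}\label{lem:pass}
On $\mathcal S$, outside an event of probability $o(1)$,
\[
d^{-1}e^{n/2}|\delta_{a_0}|\le|\delta_{a_{n/2}}|<1 .
\]
\end{lem}

\begin{proof}
On $\mathcal S$, all the events $\mathcal R_j$ occur, outside probability $Cn\eta$. If $|\delta_{a_{n/2}}|\ge1$, then $|\delta|\ge1$ at all later times by \eqref{eq:mono}. Iterating Lemma \ref{lem:layer}(b), the probability that this happens and all later $\mathcal R_j$ occur is at most $e^{-cn\sqrt\tau/2}=o(1)$.

If $|\delta_{a_{n/2}}|<1$, then $|\delta|<1$ at all earlier times in $[a_0,a_{n/2}]$. By Lemma \ref{lem:layer}(a), outside a further probability $2nd^{-2}$ we have $\Phi_{j+1}\ge e\Phi_j$ for every $j\le n/2$. Therefore
\[
\sqrt w\,|\delta_{a_{n/2}}|\ge\Phi_{n/2+1}\ge e^{n/2}\Phi_1\ge e^{n/2}|\delta_{a_0}| .\qedhere
\]
\end{proof}

\end{document}
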